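# The benefit of the doubt: weak recovery by the Langevin algorithm down to the message-passing threshold in the spiked matrix-tensor model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Langevin algorithm for the posterior of the spiked matrix-tensor model is predicted to miss the signal in a large region where approximate message passing (AMP) finds it. The prediction concerns a student who is certain of the strength of the tensor signal. We ask what happens when the student has a slight doubt, in the form of a Gaussian component of weight at least $e^{-N^{1/3}}$ in the prior on this strength. We work in continuous time, in the rotation-invariant version of the model. We prove that the randomly initialized algorithm then acquires a macroscopic overlap with the signal for every order $p\ge3$, every matrix noise $\Delta_2<1$ and every tensor noise $\Delta_p$. This happens at an explicit time of order $\log N$, independent of $\Delta_p$ to leading order. When $\Delta_p$ is small enough, a doubt of weight $1/N$ lets the algorithm sample the original posterior, up to a global sign, in polynomial time.

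## I. Motivation

Sarao Mannelli, Biroli, Cammarota, Krzakala, Urbani and Zdeborová [1] compared two ways of exploiting a posterior measure in the spiked matrix-tensor model. The state evolution of AMP reaches a non-zero overlap with the signal whenever the matrix noise satisfies $\Delta_2<1$. Their numerical and heuristic analysis indicates that the Langevin algorithm is instead caught by glassy states when the tensor noise is small. For $p=3$ this *Langevin-hard* region is $\Delta_3<2\Delta_2^2$. Related pictures appear in [2,3].

They also found numerically that switching the tensor on slowly can avoid the trap. They regarded this as a paradox, since a student who knows every parameter gains by using wrong ones.

This suggests a question about the student. *Does the obstruction survive if the student is almost, but not entirely, sure of the strength of the tensor signal?* Such a student puts a prior on the strength, integrates it out, and runs the ordinary Langevin algorithm. There is no schedule, and the new posterior can be extremely close to the old one in total variation.

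We show that the obstruction to weak recovery does not survive. An overlap of order one appears in logarithmic time for all $\Delta_2<1$. For small $\Delta_p$, where the original algorithm is predicted to do worst, the doubting student goes on to sample the posterior.

The closest rigorous results concern a single channel. For the spiked matrix, Liang, Sen and Sur [4] treat informative initializations. Gheissari, Grant and Yu [5] prove logarithmic mixing from a random start at large constant signal strength. Chen, Giapitzakis and Shen [6] prove recovery down to the spectral threshold. These landscapes have no spurious minima. For the spiked tensor, the guarantees of [7], and those of [8] with annealing and averaging (see also [9]), need a strength that diverges with $N$. We know of no published recovery theorem for Langevin dynamics in the mixed model at constant noise levels.

Learning a hyperparameter to help a sampler is an old idea, found in simulated tempering [10] and parameter expansion [11]. Adaptive Langevin diffusions for regression are analyzed in [12], and contaminated priors are classical [13].

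Our proofs work at finite $N$ and do not use dynamical mean-field equations. We use a Jarzynski-type identity [14] to compare the dynamics with an explicit moving measure, in the spirit of the relative entropy method [15]. That measure is built from the solution of the spherical two-spin model [16]. The tensor noise is averaged as in the planting method [17].

## II. The spiked matrix-tensor model

We rescale configurations to the unit sphere $\mathbb S\subset\mathbb R^N$, with uniform probability measure $dx$. Fix $p\ge3$ and set $a=\Delta_2^{-1/2}$ and $\theta=\Delta_p^{-1/2}$. The teacher draws $v$ uniformly from $\mathbb S$ and reveals

$$
Y=a\,vv^{\mathsf T}+G,\qquad T=\theta\,v^{\otimes p}+\sqrt{p/N}\,W. \tag{1}
$$

Here $G$ is a GOE matrix with off-diagonal variance $1/N$, and $W$ has independent standard Gaussian entries. This is the model of [1], except that entries with repeated indices are also observed, which makes it exactly rotation invariant.

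The overlap with the signal is $m=\langle x,v\rangle$. We split the tensor energy into signal and noise:

$$
h(x)=\langle T,x^{\otimes p}\rangle=\phi(x)+w(x),\qquad \phi=\theta m^p .
$$

## III. Bayesian estimation with an uncertain tensor strength

The student knows $a$ and has a prior $P$, possibly depending on $N$, on the strength of the tensor signal. The posterior of $v$ is $\pi_P(dx)\propto e^{U(x)}dx$, where

$$
U=\frac{Na}{2}\langle x,Yx\rangle+V(h(x)),\qquad
V(h)=\log\int e^{\frac Np(\vartheta h-\vartheta^2/2)}P(d\vartheta). \tag{2}
$$

For $P=\delta_\theta$, the function $-U$ is the Hamiltonian of [1] up to a constant. We say that the student *doubts* if, as measures,

$$
P\ge\epsilon_N\,\mathcal N(0,1)\qquad\text{with }\epsilon_N\ge e^{-N^{1/3}}. \tag{3}
$$

One example is $P=\mathcal N(0,1)$, which uses no knowledge of $\Delta_p$. Another is

$$
P_\epsilon=(1-\epsilon)P_0+\epsilon\,\mathcal N(0,1),\qquad P_0=\tfrac12\big(\delta_\theta+\delta_{(-1)^p\theta}\big).
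$$

A sample from $\pi_{P_0}$ is a sample from the original posterior $\pi_{\delta_\theta}$ multiplied by a random sign. A small doubt is statistically invisible:

**Proposition 1.** *For $0<\epsilon<1$, we have $\mathbb E\,\|\pi_{P_\epsilon}-\pi_{P_0}\|_{\rm TV}\le\epsilon/(1-\epsilon)$.*

*Proof.* Let $\mathcal Z_0$ and $\mathcal Z_1$ be the normalizing constants for the priors $P_0$ and $\mathcal N(0,1)$. The measure $\pi_{P_\epsilon}$ is a mixture of the two corresponding posteriors, and the second has weight at most $\frac{\epsilon}{1-\epsilon}\mathcal Z_1/\mathcal Z_0$. The ratio $\mathcal Z_1/\mathcal Z_0$ is a likelihood ratio with respect to the true law of the data, so its mean is one. ∎

## IV. Langevin algorithm and its analysis

Let $\Pi=I-xx^{\mathsf T}$ and $g=\nabla w/p$, and let $F=\nabla h/p=\theta m^{p-1}v+g$. In the time units of [1], the algorithm is

$$
dx=\Pi\,(aYx+bF)\,dt-\tfrac{N-1}{N}\,x\,dt+\sqrt{2/N}\,\Pi\,dB,\qquad b=\tfrac pN V'(h). \tag{4}
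$$

The initial point is uniform and independent of the data. The process is reversible for $\pi_P$, and we call its generator $\mathcal L$. The weight $b$ is the posterior mean of the strength given the current configuration.

We compare (4) with an explicit evolution. Assume $a>1$, let $\rho$ be the semicircle law on $[-2,2]$, and define

$$
\Gamma_t=\int e^{-2a(2-y)t}\,\frac{a^2\rho(dy)}{1+a^2-ay},\qquad \mu_t=2a+\frac{\dot\Gamma_t}{2\Gamma_t}. \tag{5}
$$

Let $\Sigma_t$ solve $\dot\Sigma=2(aY-\mu)\Sigma+2I$ with $\Sigma_0=I$, and put

$$
M=\Sigma^{-1},\qquad E=M+aY-\mu .
$$

These matrices commute with $Y$, and $\dot M=-2EM$. The reference density and its error rate are

$$
\nu_t(x)=\sqrt{\det M_t}\;\exp\Big[-\tfrac N2\big(\langle x,M_tx\rangle-1\big)+V(h(x))\Big], \tag{6}
$$

$$
Q_t(x)=-\big(\langle x,M_tx\rangle-1\big)\langle x,E_tx\rangle-b\,\langle\Pi F,E_tx\rangle. \tag{7}
$$

**Lemma 1.** *For fixed data, any prior and any bounded measurable $\Phi$,*

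$$
\mathbb E\Big[e^{V(h(x_0))-N\int_0^tQ_s(x_s)ds}\,\Phi(x_t)\Big]=\int\Phi\,\nu_t\,dx. \tag{8}
$$

*Proof.* On the sphere, $\nabla(\log\nu-U)=-N\Pi Ex$ and $\operatorname{div}(\Pi Ex)=\operatorname{tr}E-N\langle x,Ex\rangle$. Therefore

$$
\frac{\mathcal L^*\nu}{\nu}=-\frac{\operatorname{div}(\nu\,\Pi Ex)}{\nu}
=-\operatorname{tr}E+N\langle x,Ex\rangle+N\langle\Pi(Mx-bF),Ex\rangle .
$$

Also $\partial_t\log\nu=-\operatorname{tr}E+N\langle Mx,Ex\rangle$. Subtracting gives $\partial_t\nu=\mathcal L^*\nu-NQ\nu$, with $\nu_0=e^{V(h)}$. Equation (8) is the Feynman–Kac representation of this solution. ∎

## V. Behavior of the Langevin algorithm

Define

$$
\gamma=(a-1)^2=\big(\Delta_2^{-1/2}-1\big)^2,\qquad t_N=\frac{\log N}{2\gamma}.
$$

**Theorem 1 (weak recovery).** *Let $p\ge3$ and $\Delta_2<1$. There is $c=c(p,\Delta_2)>0$ with the following property. For every fixed $\Delta_p>0$ and $\kappa\in(0,1)$, and every sequence of priors satisfying (3),*

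$$
\sup_{t\le(1-\kappa)t_N}|m_t|\to0\ \text{ in probability},\qquad
\mathbb P\Big(\inf_{(1+\kappa)t_N\le t\le e^{\sqrt N}}|m_t|\ge c\Big)\to1 .
$$

Neither $t_N$ nor $c$ depends on $\Delta_p$. In [1], by contrast, the relaxation time appears to diverge as $\Delta_p$ is lowered to a positive value.

**Theorem 2 (sampling).** *Let $p\ge3$ and $\Delta_2<1$. There is $\Delta^0(p,\Delta_2)>0$ such that the following holds for every fixed $\Delta_p\le\Delta^0$. Let $P$ satisfy (3), and let it be symmetric if $p$ is odd. Then, for some $C=C(p,\Delta_2,\Delta_p)$,*

$$
\big\|\operatorname{Law}(x_t\mid Y,T)-\pi_P\big\|_{\rm TV}\to0\quad\text{in probability}
$$

*whenever $t\ge C\epsilon_N^{-1}\sqrt N\log N$. For $P=\mathcal N(0,1)$, it suffices that $t\ge C\log N$.*

Combining this with Proposition 1 gives the following.

**Corollary.** *For $\Delta_2<1$, $\Delta_p\le\Delta^0$ and $P=P_{1/N}$, the configuration at time $N^2$ is a sample from the original posterior, up to a global sign and a total variation error that vanishes in probability.*

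The proofs are in the appendices.

## VI. Why no glass forms at zero overlap

The two students differ in the factor $e^{V(h(x_0))}$ of (8). For the certain student, $V(h(x_0))\approx-N\theta^2/2p$. The identity then permits deviations from $\nu_t$ that cost an extensive amount of entropy, which leaves room for a glass. For the doubting student, $V\ge-2N^{1/3}$ everywhere. Any larger deviation must be paid for by $N\int Q$, and $Q$ is small because the bulk of the matrix relaxes ever more slowly.

One might think that it is enough to note that $b\approx h$ is initially small. But the drift of the noise energy $w$ contains the term $p(b-w)$, so the weight prescribed by Bayes' rule *exactly cancels* the restoring force on $w$. Nothing obviously prevents the student from fitting the noise, raising $b$, and fitting it further. A crude Grönwall bound lets this loop grow at a rate of order one, whereas the signal grows at the rate $\gamma$, which vanishes at the AMP threshold. The identity (8) shows that the loop grows more slowly than the signal for every $\gamma>0$.

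Once the overlap is macroscopic, $\phi$ raises $b$. The annealing that was imposed by hand in [1] thus has a counterpart that arises from a time-independent posterior.

## VII. Discussion and perspectives

The posterior predicted to be Langevin-hard lies, up to the global sign, within expected total variation distance $O(e^{-N^{1/3}})$ of a posterior whose Langevin algorithm achieves weak recovery for all $\Delta_2<1$. The predicted obstruction therefore depends on how the student models configurations of negligible posterior weight.

The results have limits. For $\Delta_p>\Delta^0$ we prove weak recovery only, and we do not exclude trapping at an overlap below that of AMP. We neither prove nor use the failure of the certain student. Our student also knows which data come from which channel, so we do not settle the question in [1] about methods that access only the total cost.

A natural next case is a student who doubts both strengths. Both weights then start near zero, and a much longer time scale should become relevant.

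## Appendix A: Preliminary estimates

Constants $c,C$ depend only on $p$ and $a$ unless stated otherwise. Terms $o(1)$ refer to $N\to\infty$ at fixed parameters and are uniform in time. "Whp" means with probability tending to one. We set $\zeta=N^{-1/3}$ and $\omega_t=(1+t)^{-1/5}$.

### 1. Typical data and paths

Let $y_1>y_2\ge\dots$ be the eigenvalues of $Y$. Let $e$ be its top eigenvector, oriented so that $\alpha=\langle v,e\rangle\ge0$, and put $u=\langle x,e\rangle$. Let $\chi(z)=\int\rho(dy)/(z-y)$, and let $\mathcal C$ be the contour at distance $1/\log N$ from $[-2,2]$. The following hold whp [18]:

- $\|G\|\le2+N^{-1/2}$, $\ |y_1-a-1/a|\le N^{-1/3}$, and $\alpha^2=1-a^{-2}+o(1)$.
- On $\mathcal C$, both $N^{-1}\operatorname{tr}(z-G)^{-1}$ and $\langle v,(z-G)^{-1}v\rangle$ are within $N^{-2/5}$ of $\chi(z)$.

We fix such a pair $(v,Y)$. By interlacing, $|y_i|\le\|G\|$ for $i\ge2$.

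A standard Gaussian tensor has injective norm $O(\sqrt N)$ whp [19]. Applying this to $W$ and its partial traces gives an event $\mathcal W$, of probability tending to one, on which $w$ and its first two derivatives are bounded by $C$ on $\mathbb S$, and its Euclidean Laplacian is bounded by $C\sqrt N$. We work on $\mathcal W$.

The exponential martingale inequality gives two further facts whp. First, $|x_t-x_s|\le1/N$ whenever $|t-s|\le N^{-4}$ and $s,t\le2e^{\sqrt N}$. We call the multiples of $N^{-4}$ *grid times*. Second, $u_0$, $w_0$ and the martingale parts of $u,w,m,h$ on $[0,2t_N]$ are all at most $N^{-1/2}\log N$ in absolute value.

### 2. The prior

Under (3), for $h$ in a fixed bounded interval and $N$ large,

$$
\frac{c'\epsilon_N}{\sqrt N}\le e^{V(h)-Nh^2/2p}\le1,\qquad |b-h|\le C\zeta, \tag{9}
$$

where $c'$ depends on the interval. Indeed, the middle expression equals $\int e^{-N(\vartheta-h)^2/2p}P(d\vartheta)$. This gives the first claim and a lower bound $e^{-2N^{1/3}}$. The region $|\vartheta-h|\ge\sqrt{6p}\,\zeta$ then contributes at most $C\zeta e^{-N^{1/3}}$ to $|b-h|$, which gives the second claim.

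### 3. The reference covariance

Write $E=E_1ee^{\mathsf T}+E'$ with $E'e=0$. Let $\Sigma'$ be the part of $\Sigma$ on $e^\perp$, and put $\gamma_t=ay_1-\mu_t$.

**Lemma 2.** *For $t\le2t_N$:*

*(a) $0\prec M\preceq C$, $\ \|E\|+\|\dot E\|\le C$, and $0\le2a-\mu_t\le C/(1+t)$. Both $E_1$ and $\gamma_t$ equal $\gamma+O(1/(1+t))$, and $\gamma_t\ge\gamma-o(1)$.*

*(b) $\|E'\|\le C\omega_t$ and $\|E'\|^2\|\Sigma'\|\le C\omega_t^2$.*

*(c) $\operatorname{tr}\Sigma'\le2N$, $\ |\operatorname{tr}E'\Sigma'|\le N^{5/8}$, and $\langle v,\Sigma'v\rangle\le C$.*

*Proof.* The measure in (5) is a probability measure with a square-root edge at $2$. Hence $\Gamma_t\asymp(1+t)^{-3/2}$ and $-\dot\Gamma_t\asymp(1+t)^{-5/2}$, which gives the bound on $\mu$. With $k=a(2-y)$, we have $\Sigma_t=\sigma_t(Y)$, where

$$
\sigma_t(y)=\frac{\Psi_t}{\Gamma_t},\qquad \Psi_t=e^{-2kt}+2\int_0^te^{-2k(t-s)}\Gamma_s\,ds .
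$$

On the spectrum, $\dot\sigma\ge2-C\sigma$, so $\sigma\ge c$. At the outlier, $\sigma_t(y_1)\ge e^{\gamma t}$. Part (a) follows.

For (b), take $t\ge2$ and a bulk eigenvalue $y$. Then $\Psi\le C$, so $\|\Sigma'\|\le Ct^{3/2}$. The corresponding eigenvalue of $E$ is $\frac12\partial_t\log(\Psi/\Gamma)$, so it suffices to show that $|\dot\Psi|/\Psi\le C\log t/t$.

Since $\Gamma$ decreases, $\Psi\ge c\Gamma_t/(|k|+1/t)$. The equation $\dot\Psi=2\Gamma-2k\Psi$ then gives the claim when $k\le3\log t/t$. For larger $k$, use

$$
\dot\Psi=(2-2k)e^{-2kt}+2\int_0^te^{-2k(t-s)}\dot\Gamma_s\,ds .
$$

Splitting the integral at $t/2$ gives $|\dot\Psi|\le Ce^{-kt}+C\Psi/t$, and $e^{-kt}\le t^{-3}\le C\Psi/t$.

For (c), we first check that $\int\sigma_t\,d\rho=1$. Let $\Gamma^0_t=\int e^{-2kt}\rho(dy)$. At Laplace variable $2a(z-2)$, the transforms of $\Gamma^0$ and $\Gamma$ are $\chi/2a$ and $\chi/(2a-2\chi)$, by partial fractions and $z=\chi+1/\chi$. Thus $\Gamma=\Gamma^0+2\Gamma^0*\Gamma=\int\Psi\,d\rho$, as required.

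The functions $\sigma_t$ and $\dot\sigma_t$ are entire and bounded on $\mathcal C$ by a power of $\log N$. On $\mathcal C$ we also have $|1-a\chi|\ge(a-1)/2$. The Sherman–Morrison and Cauchy formulas therefore give

$$
\tfrac1N\operatorname{tr}\Sigma'=1+o(1),\qquad
\tfrac2N\operatorname{tr}E'\Sigma'=\int\dot\sigma_t\,d\rho+o(N^{-3/8}),
$$

$$
\langle v,\Sigma'v\rangle=\int\frac{\sigma_t\,d\rho}{1+a^2-ay}+o(1).
$$

The first integral vanishes and the second is at most $1/\gamma$. ∎

## Appendix B: A pathwise balance inequality

We monitor nine bounded statistics:

$$
s_1=\langle x,Mx\rangle-1,\quad s_2=\frac{\langle x,E'x\rangle}{\omega_t},\quad s_3=m-\alpha u,\quad s_4=\frac{\langle v,E'x\rangle}{\omega_t},\quad s_5=|\Pi g|-1,
$$

and $s_6,\dots,s_9$, the inner products of $\Pi g$ with $e$, $v$, $Yx$ and $E'x/\omega_t$. Put

$$
S=\sum_{i=1}^9s_i^2,\qquad J_t=5\zeta^2+\int_0^tQ_s(x_s)\,ds .
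$$

**Lemma 3.** *There is $c_0>0$ such that whp, for all $t\le2t_N$,*

$$
c_0S+\frac{\phi^2}{2p}\le J+\frac{h\phi}{p}. \tag{10}
$$

*Proof.* Let $X\sim\mathcal N(0,M^{-1}/N)$, and call $\{1\le|X|\le1+1/N\}$ the shell. For every $\Phi\ge0$,

$$
\int\Phi\,\sqrt{\det M}\,e^{-\frac N2(\langle x,Mx\rangle-1)}dx\le C\sqrt N\;\mathbb E\big[\Phi(X/|X|);\text{ shell}\big]. \tag{11}
$$

To see this, note that the weight on the left is the density of $X$ relative to $\mathcal N(0,I/N)$, evaluated at radius one. It changes by a bounded factor across the shell, and the shell has probability at least $c/\sqrt N$ under $\mathcal N(0,I/N)$. Only $0\prec M\preceq C$ was used.

On the shell, replacing $X/|X|$ by $X$ changes $s_1,\dots,s_4$ by $O(1/N)$. The variable $s_1(X)+1$ is a normalized chi-square and is bounded on the shell. By Lemma 2, $s_3(X)$ and $s_4(X)$ are centered Gaussians of variance $O(1/N)$.

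The form $\langle X,E'X\rangle$ has mean $O(N^{-3/8})$. By Bernstein's inequality, it deviates from its mean by $d$ with probability at most

$$
2\exp\Big[-cN\min\Big(\frac{d^2}{\|E'\|^2\|\Sigma'\|},\frac{d}{\|E'\|\|\Sigma'\|}\Big)\Big].
$$

Only $d\le4\|E'\|$ occurs on the shell, so this is at most $2e^{-cNd^2/\omega_t^2}$. Thus all four statistics have sub-Gaussian tails on the shell at scale $N^{-1/2}$, around centers that are $o(\zeta)$.

For fixed $x$, the variables $\Pi g\sim\mathcal N(0,\Pi/N)$ and $w\sim\mathcal N(0,p/N)$ are independent. Hence $s_5,\dots,s_9$ are sub-Gaussian at the same scale and independent of $w$. Moreover $\mathbb E[e^{Nw^2/2p};|w|\le C]\le C\sqrt N$.

Now take $\Phi=\exp\{N[c_0S+(w^2-h^2)/2p]\}$. By $V\le Nh^2/2p$, inequality (11) and Hölder's inequality, a small enough $c_0$ gives

$$
\mathbb E_W\Big[1_{\mathcal W}\int\Phi\,\nu_t\,dx\Big]\le e^{N^{1/3}} .
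$$

Apply (8) and Markov's inequality, using $V(h(x_0))\ge-2N^{1/3}$. At a given time, $N^{-1}\log\Phi(x_t)\le4\zeta^2+\int_0^tQ$ fails on $\mathcal W$ with probability at most $e^{-N^{1/3}}$. A union bound covers all grid times, and passing to other times costs $O(1/N)\le\zeta^2$. Finally, $h^2-w^2=2h\phi-\phi^2$. ∎

We also need the Itô equations for $u$ and $w$. Set $f=b\theta m^{p-1}$ and

$$
r=s_1u+b\langle\Pi F,e\rangle=s_1u+f(\alpha-mu)+bs_6. \tag{12}
$$

We have $a\langle x,Yx\rangle+1=\mu+\langle x,Ex\rangle-s_1$. Equation (4) therefore gives

$$
du=\big[(\gamma_t+\tfrac1N-E_1u^2-\omega_ts_2)\,u+r\big]dt+dn_t, \tag{13}
$$

where the martingale $n$ has quadratic variation rate $2(1-u^2)/N$. Splitting $E$ in (7) gives

$$
Q=-E_1ur-\omega_t\big[s_1s_2+bs_9+f(s_4-ms_2)\big]. \tag{14}
$$

The spherical Laplacian of $w$ is $-pNw+O(\sqrt N)$. So the drift of $w$ is

$$
p\big[(b-w)+b(|\Pi g|^2-1)+fs_7+as_8\big]+O(N^{-1/2}).
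$$

By (9), $b-w=\phi+O(\zeta)$. Hence, for $t'\le t\le2t_N$,

$$
|w_t-w_{t'}|\le C\int_{t'}^t\big[(1+|b|+|f|)\sqrt S+|\phi|\big]ds+C\zeta\log N. \tag{15}
$$

## Appendix C: Escape from zero overlap

**Proposition 2.** *For each $\Lambda\ge1$ there are $c_\Lambda,C_\Lambda>0$, independent of $\theta$, with the following property. Let $0<u_*\le c_\Lambda$ satisfy $\theta u_*^{p-2}\le\Lambda$, and let $\tau$ be the first time that $|u|=u_*$. Then, whp, $\tau=(1+o(1))t_N$, the overlap $m$ is $o(1)$ up to time $(1-\kappa)t_N$, and*

$$
\sqrt{|J|}+\sqrt S+|w|+|\phi|\le C_\Lambda u^2+o(1)\qquad\text{on }[0,\tau]. \tag{16}
$$

*Proof.* Constants in this proof may depend on $\Lambda$. Let

$$
Z^2=5\zeta^2+\int_0^t|Q|\,ds,\qquad A=Z+|w|+u^2 .
$$

Stop the process when $|u|=u_*$, $A=u_*$, $|m|=2u_*$ or $t=2t_N$. Also stop it at the first failure of any of the pathwise bounds above, which whp does not occur.

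*Step 1: the feedback grows slowly.* Before stopping, $|\phi|\le Cm^2\le C(u^2+S)$ and $|f|\le C|bm|$. Inequality (10) implies $c_0S\le Z^2+(|w|+|\phi|)|\phi|$. Since $|w|+|\phi|\le Cu_*$, for small $u_*$ we can absorb the terms containing $S$ and obtain

$$
S\le C\,(Z^2+|w|u^2+u^4). \tag{17}
$$

It follows that $\sqrt S+|\phi|+|b|+|f|\le CA$ and $|m|\le|u|+CA$. By (12) and (14),

$$
|r|\le CA(|u|+A),\qquad |Q|\le CAu^2+C(u_*+\omega_t)A^2. \tag{18}
$$

By (15), $|w|\le\Omega:=\zeta\log^2N+C\int_0^t(\sqrt S+|\phi|)\,ds$. For any $\eta\in(0,1)$, inequality (17) gives $\dot\Omega\le C(Z+\eta\Omega+u^2/\eta)$.

Set $D=Z^2+\eta^2\Omega^2$, so that $A^2\le C(\eta^{-2}D+u^4)$. If $u_*\le\eta^3$, Young's inequality yields

$$
\dot D\le C(\eta+\eta^{-2}\omega_t)\,D+C\eta^{-3}u^4,
$$

with $C$ independent of $\eta$. Fix $\eta$ with $C\eta\le\gamma/20$. We have $\omega_t\to0$, and $e^{\gamma t/10}\le N^{1/10}$ for $t\le2t_N$. Grönwall's lemma then gives, for large $N$,

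$$
A_t^2\le N^{-0.55}+Cu_t^4+C\int_0^te^{\gamma(t-s)/10}u_s^4\,ds. \tag{19}
$$

By (13) and (18), the drift of $u$ is $(\gamma_t+O(A))u+O(A^2)$.

*Step 2: leaving the noise scale.* Let $\tau_0$ be the first time that $|u|=\ell:=N^{-1/2}\log^2N$. Before $\tau_0$, (19) gives $A^2\le2N^{-0.55}=o(N^{-1/2})$. With $z=\gamma Nu^2/4$, the drift of $\log(1+z)$ is therefore at least

$$
\frac{\gamma z}{1+z}+\frac{\gamma(1-z)}{2(1+z)^2}-o(1)\ge\frac\gamma4-o(1).
$$

By optional stopping, the expected duration of this stage is $O(\log\log N)$. Thus $\tau_0=o(\log N)$ whp.

*Step 3: exponential growth.* Suppose that $u_{\tau_0}=\ell$; the other sign is identical. The process $\hat u_t=u_t-n_t+n_{\tau_0}$ is differentiable, and $u-\hat u=o(\ell)$. As long as $e^{-\gamma t/2}\hat u_t$ has been non-decreasing since $\tau_0$, (19) gives $A^2\le2N^{-0.55}+Cu^4$. Consequently

$$
\frac{d}{dt}\log\hat u=\gamma_t+O(u^2)+o(1). \tag{20}
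$$

For small $c_\Lambda$ this exceeds $3\gamma/4$, so the monotonicity persists. The bound on $A$ proves (16). It also shows that $A<u_*$ and $|m|<2u_*$ throughout, so neither of these conditions stops the process.

Finally, $\int u^2dt=O(1)$ and $\int|\gamma_t-\gamma|\,dt=O(\log\log N)$. Integrating (20) gives

$$
\log u_t=-\tfrac12\log N+\gamma t+o(\log N).
$$

Together with $|m|\le|u|+\sqrt S$, this proves the remaining claims. ∎

## Appendix D: No return to zero overlap

Apply Proposition 2 with $\Lambda=1$ and $u_*$ small. At time $\tau$ we have $\langle x,Ex\rangle=\gamma u_*^2+o(1)$ and $J\le Cu_*^4+o(1)$. So whp the event

$$
\mathcal A_t=\Big\{V(h(x_0))-N\int_0^tQ\,ds+\tfrac N2\langle x_t,E_tx_t\rangle\ge\tfrac14N\gamma u_*^2\Big\}
$$

occurs for some grid time $t\in[t_N/2,\tau]$.

Fix a grid time $t\in[t_N/2,2t_N]$. The density $\tilde\nu=\nu_t\,e^{N\langle x,E_tx\rangle/2}$ is proportional to $e^U$, so it is invariant. Let $\mathcal E=\{|m|\le2c_1\}$, where $2c_1\le u_*$. Apply (8) with $\Phi=e^{N\langle x,E_tx\rangle/2}\,e^{s\mathcal L}1_{\mathcal E}$. For every $s\ge0$, this gives

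$$
\mathbb P(\mathcal A_t,\ x_{t+s}\in\mathcal E\mid v,Y,W)\le e^{-N\gamma u_*^2/4}\int_{\mathcal E}\tilde\nu\,dx. \tag{21}
$$

To bound the integral, put $K=\mu_t+\iota-aG$ with $\iota=C\omega_t=o(1)$. For $C$ large, Lemma 2 gives $K\succeq\iota/2$ and $M\preceq K+Cee^{\mathsf T}$. Thus $\det M\le(1+C/\iota)\det K$. Moreover,

$$
\langle x,(M-E)x\rangle=\langle x,Kx\rangle-\iota-a^2m^2 .
$$

On $\mathcal E$ we have $|\phi|\le4c_1^2$, so $V(h)\le Nw^2/2p+CNc_1^2$. Averaging over $W$ as in Lemma 3, and using (11) with $K$ in place of $M$, we obtain

$$
\mathbb E_W\Big[1_{\mathcal W}\int_{\mathcal E}\tilde\nu\,dx\Big]\le e^{N(Cc_1^2+o(1))}.
$$

Take $c_1$ to be a small multiple of $u_*$. The average of (21) over $\mathcal W$ is then exponentially small in $N$. A union bound over the grid times $t$ and $s\le e^{\sqrt N}$ shows that whp $|m|\ge c_1$ on $[\tau,e^{\sqrt N}]$.

This proves Theorem 1 with a constant that is uniform over any bounded range of $\theta$. Appendix E gives $|m|\ge1/2$ for all large $\theta$, which completes the proof.

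## Appendix E: Small tensor noise

We choose large constants $\Lambda$ and $f_0$, depending only on $p$ and $a$, and then take $\theta$ large. Put

$$
u_1=\theta^{-1/(p-2)},\qquad L=\Lambda^{1/(p-2)},\qquad u_2=Lu_1 .
$$

Proposition 2 applies with the parameters $(1,u_1)$ and $(\Lambda,u_2)$. Call the hitting times $\tau_1$ and $\tau_2$. We may assume $u>0$ there. Otherwise we reverse $v$ and $e$, and for odd $p$ also $T$ and $\vartheta$, which preserves all the relations above.

After $\tau_1$ we have $\omega_t=o(1)$ and $b=h+o(1)$. We may therefore take $f=h\theta m^{p-1}=h\phi/m$. Up to errors $o(1)$, equations (12)–(14) become

$$
\frac{d\hat u}{dt}=\gamma u(1-u^2)+r,\qquad \dot J=-\gamma ur,\qquad
r=f(\alpha-mu)+O\big((u+|h|)\sqrt S\big), \tag{22}
$$

with $\hat u=u+o(1)$. The margins below are positive and independent of $N$, so they absorb these errors.

### 1. The tensor signal overtakes the error

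At $\tau_1$ we have $J\le Cu_1^4$, with $C$ independent of $\Lambda$. On $[\tau_1,\tau_2]$, (16) gives $|m-\alpha u|+|h|+|\phi|\le C_\Lambda u^2$. Hence $uf(\alpha-mu)=h\phi+O_\Lambda(u^5)$, and $|h|\le u$ for large $\theta$. By (22) and (10),

$$
\dot J\le-\gamma h\phi+Cu^2\sqrt S+u^4\le p\gamma(J-c_0S)+Cu^2\sqrt S+u^4\le p\gamma J+Cu^4,
$$

again with $C$ independent of $\Lambda$. By (20), $u_t$ is within a factor two of $u_1e^{\gamma(t-\tau_1)}$. Integration gives

$$
J_{\tau_2}\le CL^{p+1}u_1^4\le C_2\Lambda u_2^4 .
$$

### 2. The tensor pulls in the right direction

Let $\tau_3$ be the first time after $\tau_2$ at which one of the following fails:

$$
J<2C_2\Lambda u_2^4,\qquad u>u_2/2,\qquad m>0,\qquad |h|<1/\Lambda,\qquad f<f_0. \tag{23}
$$

All five hold at $\tau_2$ for large $\theta$. We show that the last one fails first.

On $[\tau_2,\tau_3)$ we claim that $\phi\ge c\Lambda u^2$. If $m\ge\alpha u/2$, this follows from $\theta u_2^{p-2}=\Lambda$. Otherwise $S\ge\alpha^2u^2/4$, while $J/u^2\le C\Lambda u_2^2$ is small. Then (10) gives $\phi/\Lambda\ge|h|\phi\ge cu^2$, which proves the claim.

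In particular, $m$ stays away from zero. Also $\phi/m^2=\theta^{2/p}\phi^{1-2/p}\ge c\Lambda$. For large $\Lambda$ we have $pJ\le C\Lambda u^4\le\phi^2/4$, so (10) yields

$$
h\ge\phi/4,\qquad S\le Ch\phi .
$$

The error term in $r$ therefore satisfies

$$
(u+h)\sqrt S\le Cf\Big(\frac{2um}{\phi}+\sqrt{\frac{hm^2}{\phi}}\Big)\le\frac{Cf}{\Lambda}.
$$

Next, $f_0\ge f\ge\phi^2/4m=\theta^2m^{2p-1}/4$. This forces $m+\phi+S\le C\theta^{-1/(2p-1)}$, with $C$ depending on $f_0$. For large $\theta$ it follows that $u\le(m+\sqrt S)/\alpha\le1/2$ and $r\ge\alpha f/2>0$.

By (22), $J$ decreases and $\log\hat u$ grows at rate at least $\gamma/2$. Hence $\tau_3-\tau_2\le C\log\theta$. Inequality (15) now gives

$$
|w|\le C_\Lambda u_2^2+C\theta^{-1/(4p-2)}\log\theta ,
$$

so $|h|\le1/(2\Lambda)$ for large $\theta$. None of the first four conditions in (23) can fail. At $\tau_3$ we thus have $f=f_0$, $0<h<1$ and $0<m<1/4$.

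### 3. Convergence to the signal

Uniform bounds on the noise now suffice. Put $\lambda=\theta m^{p-1}$. The drifts of $m$ and $h$ are, respectively,

$$
h\big[\lambda(1-m^2)+O(1)\big]+O(1),\qquad p\big[h|\Pi F|^2-h+O(|\Pi F|)\big]+o(1),
$$

and $|\Pi F|\ge\lambda\sqrt{1-m^2}-C$.

Consider the region $h\ge h_{\tau_3}/2$, $\ m_{\tau_3}/2\le m\le1/2$. There both $\lambda$ and $h\lambda$ are at least $2^{-p}f_0$, so both drifts exceed one if $f_0$ is large. Hence $m$ reaches $1/2$ within one unit of time.

For $m\ge1/4$ we have $h\ge c\theta$, so the drift of $m$ exceeds one on $[1/4,1-C/\theta]$. Whp the martingale part of $m$ oscillates by at most $N^{-1/8}$ on every unit interval before time $e^{\sqrt N}$. Restoring the sign, we conclude that whp

$$
|m_t|\ge1-2C/\theta\qquad\text{for }\tau_3+2\le t\le e^{\sqrt N}, \tag{24}
$$

where $\tau_3=(1+o(1))t_N$.

### 4. Mixing

The last step follows the cap argument of [5]. We use three standard facts [20].

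- If $\operatorname{Hess}U_0\preceq-I$ on a convex spherical cap, the measure proportional to $e^{NU_0}$ on the cap satisfies $\operatorname{Ent}(\psi^2)\le\frac2N\mathbb E|\nabla\psi|^2$.
- Multiplying the density by a function whose maximum is at most $R$ times its minimum multiplies this constant by at most $R$.
- The corresponding reflected diffusion, in our time units, then contracts relative entropy by the factor $e^{-2t/R}$.

Let $\mathcal K$ be the cap where $m>0$ and $(2p-1)(1-m^2)\le m^2/2$. Set $U_0=\frac a2\langle x,Yx\rangle+h^2/2p$. This differs from $\theta^2m^{2p}/2p$ by a function of $C^2$ norm $O(\theta)$. On $\mathcal K$, for large $\theta$,

$$
\operatorname{Hess}U_0\preceq\theta^2m^{2p-2}\big[(2p-1)(1-m^2)-m^2\big]I+C\theta I\preceq-I .
$$

By (9), the factor $e^{U-NU_0}$ allows $R=O(\sqrt N/\epsilon_N)$. For $P=\mathcal N(0,1)$ it is proportional to $e^{-Nh^2/2(N+p)}$, so $R=O(1)$. These constants may depend on $\theta$.

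A fixed smaller cap has volume at least $e^{-CN}$. On it, $U_0$ exceeds its supremum outside $\mathcal K\cup-\mathcal K$ by at least $c\theta^2$. For large $\theta$ this gives $\pi_P(\mathcal K\cup-\mathcal K)\to1$.

Under the hypotheses of Theorem 2, both $\pi_P$ and the law of $x_t$ are even. By (24), the law of $x_{2t_N}$ gives mass $\frac12-o(1)$ to each cap, for data in a set of probability tending to one. Its density relative to $\pi_P$ is at most $e^{O(N)}$, because this holds at time zero and the semigroup contracts the supremum norm. Conditioned on either cap, it thus has relative entropy $O(N)$ with respect to the conditioned posterior.

By (24) again, whp the process coincides with the diffusion reflected in that cap from time $2t_N$ to time $e^{\sqrt N}$. After a further time $CR\log N$, the relative entropy of the reflected process is $o(1)$. Pinsker's inequality gives the claim at that time, and the distance to equilibrium cannot increase afterwards. This proves Theorem 2. ∎
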